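\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathfrak S}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Bsa}{\mathfrak{B}_{\mathrm{sa}}}
\newcommand{\Tsa}{\mathfrak{T}_{\mathrm{sa}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{On supporting functionals for Entanglement of Formation
without Wootters' formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo and Shirokov showed that the Entanglement of Formation (EoF) has no
supporting affine functional at the equal mixture of the two-qubit states
$|\Phi^+\rangle$ and $|01\rangle$. Their proof, like its later extension by Song
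and Zong, relies on Wootters' formula. We give a short proof directly from the
definition of the EoF. It consists in deforming the vectors in the support of the
state without changing their Schmidt coefficients, and it requires neither a
value of the EoF nor an optimal ensemble.

We also derive the Holevo--Shirokov criterion for the existence of a supporting
functional at a state with finite EoF, in all dimensions and with the same
constants, from one application of the Hahn--Banach theorem. Finally, we show
that the counterexample persists for every two-qubit convex roof which is
positive at this state and is generated by a nonnegative function of the Schmidt
coefficients vanishing on product states.
\end{abstract}

\section{Introduction}

The Entanglement of Formation (EoF) of a state $\rho$ of a bipartite quantum
system $AB$ is the least average entanglement of an ensemble of pure states
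representing $\rho$ \cite{Bennett}:
\begin{equation}\label{EF}
E_F(\rho)=\inf_{\int\psi\,\mu(d\psi)=\rho}\ \int S(\psi_A)\,\mu(d\psi).
\end{equation}
Here $S$ is the von Neumann entropy, $\psi_A$ is the marginal of the pure state
$\psi=\proj{\psi}$, and $\mu$ runs over the Borel probability measures on the
pure states. In finite dimensions finitely supported measures suffice.

A bounded Hermitian operator $\Lambda$ defines a \emph{supporting functional} for
the EoF at $\rho$ if
\begin{equation}\label{SF}
\Tr\Lambda\rho=E_F(\rho)\qquad\text{and}\qquad
\Tr\Lambda\sigma\le E_F(\sigma)\quad\text{for all states }\sigma .
\end{equation}
In finite dimensions, convexity provides such an operator whenever $\rho$ has
full rank. Holevo and Shirokov \cite{HS} studied arbitrary states, and their main
result has two parts:
\begin{itemize}
\item a \emph{criterion} \cite[Theorem 1]{HS}: a supporting functional at a state
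$\rho$ with finite EoF exists exactly when
$E_F(\rho)-E_F(\sigma)\le C\|\rho-\sigma\|_1$ for some $C$ and all $\sigma$;
\item a \emph{counterexample} \cite[Section 4]{HS}: for $p=1/2$ there is no
supporting functional at the two-qubit state
\begin{equation}\label{rho}
\rho=p\,\proj{\Phi^+}+q\,\proj{01},\qquad q=1-p,\quad
|\Phi^+\rangle=\tfrac1{\sqrt2}(|00\rangle+|11\rangle).
\end{equation}
\end{itemize}
The purpose of this article is to give simpler proofs of both parts.

In \cite{HS} the counterexample is verified by computing the concurrence along a
segment starting at $\rho$ and then differentiating the entropy as a function of
the concurrence. Song and Zong \cite{SZ} went on to find all two-qubit states
without a supporting functional, among them the states (\ref{rho}) with $0<p<1$,
by a perturbation analysis of the concurrence. Both proofs rest on Wootters'
theorem \cite{Wootters}, that is, on the complete solution of the minimization
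problem (\ref{EF}) for two qubits. We know of no earlier proof that avoids it.

The proof in Section 4 leaves this minimization unsolved. We write down a
deformation of the vectors in the support of $\rho$ which keeps their
entanglement fixed. It transfers weight of order $t$ from $|01\rangle$ to
$|\Phi^+\rangle$, while only weight of order $t^2$ leaves the support. A
supporting functional would therefore be no larger at $|\Phi^+\rangle$ than at
the product state $|01\rangle$, which is incompatible with $E_F(\rho)>0$. The
whole calculation is one $2\times2$ determinant and the identity
$(1-t)^2+2t(1-t)+t^2=1$.

The new ingredient is this deformation. The state and the direction $|10\rangle$
in which it is perturbed come from \cite{HS}. Describing the entanglement of a
pure state by a determinant is standard (cf.\ \cite{HW}), and so is averaging
over local symmetries \cite{VW}; ensembles indexed by the cube roots of unity are
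used, for example, in \cite{LOSU}.

The criterion is proved in \cite{HS} by a minimax theorem on the space of
ensembles, followed by an integral representation over the extreme points of that
space; the same route is taken in \cite[Section 3.2]{MY}. In Section 3 we replace
it by the separation of a cone from an epigraph. This argument is classical in
convex analysis (cf.\ Gale \cite{Gale}), and we only point out that it yields the
full statement. Sections 3 and 4 are independent of each other.

Section 5 is a supplement, in which the deformation is applied to other convex
roofs. We do not reprove the classification of \cite{SZ} or the explicit
Lipschitz bounds of \cite[Section 5]{HS}.

\section{Preliminaries}

All Hilbert spaces are separable, subspaces are closed, and logarithms are
natural. For a subspace $\HH_0$ of $\HH_{AB}=\HH_A\otimes\HH_B$, we denote by
$\HH_0^1$ its unit sphere, by $I_0$ its identity operator and by $\St(\HH_0)$ the
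set of states supported in $\HH_0$. The Hermitian trace-class operators on
$\HH_0$ form a real Banach space $\Tsa(\HH_0)$ with the norm $\|\cdot\|_1$. Its
dual, under the pairing $\Tr\Lambda X$, is the space $\Bsa(\HH_0)$ of bounded
Hermitian operators with the operator norm. The diameter of the spectrum of
$\Lambda\in\Bsa(\HH_0)$ is denoted by $D(\Lambda)$.

A measure $\mu$ admitted in (\ref{EF}) is called an \emph{ensemble for $\rho$}.
It is concentrated on the pure states in $\St(\supp\rho)$: if $Q$ is the
projector onto $\ker\rho$, then the nonnegative function
$\langle\psi|Q|\psi\rangle$ has the mean $\Tr Q\rho=0$. In particular,
$E_F(\psi)=S(\psi_A)$ for pure states. Since ensembles can be mixed, $E_F$ is
convex. Finally, for every $\Lambda\in\Bsa(\HH_0)$, integration over ensembles
gives
\begin{equation}\label{minor}
\langle\psi|\Lambda|\psi\rangle\le S(\psi_A)\ \ \forall\psi\in\HH_0^1
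\quad\Longleftrightarrow\quad
\Tr\Lambda\sigma\le E_F(\sigma)\ \ \forall\sigma\in\St(\HH_0).
\end{equation}

In Section 3 we use the Hahn--Banach theorem in the following form
\cite[Theorem 3.4(a)]{Rudin}: \emph{if $U$ and $K$ are disjoint nonempty convex
subsets of a real normed space and $U$ is open, then there are a continuous
linear functional $f$ and a number $c$ such that $f<c$ on $U$ and $f\ge c$ on
$K$.}

\section{Criterion for existence of a supporting functional}

The following is Theorem 1 of \cite{HS}. By (\ref{minor}), the choice
$\HH_0=\HH_{AB}$ corresponds to supporting functionals in the sense of
(\ref{SF}). The choice $\HH_0=\supp\rho$ corresponds to the local supporting
functionals of \cite{HS}.

\begin{theorem}\label{crit}
Let $A$ and $B$ have arbitrary dimensions, let $\HH_0$ be a subspace of
$\HH_{AB}$, and let $\rho\in\St(\HH_0)$ satisfy $E_F(\rho)<+\infty$. For each
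$C>0$ the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $E_F(\rho)-E_F(\sigma)\le C\|\rho-\sigma\|_1$ for all
$\sigma\in\St(\HH_0)$;
\item[\rm(ii)] some $\Lambda\in\Bsa(\HH_0)$ with $D(\Lambda)\le2C$ satisfies
\[
\Tr\Lambda\rho=E_F(\rho)\qquad\text{and}\qquad
\langle\psi|\Lambda|\psi\rangle\le S(\psi_A)\quad\forall\psi\in\HH_0^1;
\]
\item[\rm(iii)] some $\widetilde\Lambda\in\Bsa(\HH_0)$ with
$\|\widetilde\Lambda\|\le C$ satisfies
\[
E_F(\rho)=\inf_{\psi\in\HH_0^1}
\bigl\{S(\psi_A)+\Tr\widetilde\Lambda(\rho-\psi)\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The finiteness of $E_F(\rho)$ is implicit in \cite{HS}, since otherwise (i) is
undefined at $\sigma=\rho$. Nothing is lost by assuming it. Indeed, let
$E_F(\rho)=+\infty$. If $S(\psi_A)<+\infty$ for some $\psi\in\HH_0^1$, then all
three properties plainly fail. If there is no such $\psi$, then the left side of
(i) is undefined for every $\sigma$, (ii) fails and (iii) holds.
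\end{remark}

\begin{proof}[Proof of Theorem \ref{crit}]
(i)$\Rightarrow$(iii). In $\Tsa(\HH_0)\times\mathbb R$ consider the convex sets
\begin{align*}
U&=\{(X,r)\,:\,r<-C\|X\|_1\},\\
K&=\{(\sigma-\rho,r)\,:\,\sigma\in\St(\HH_0),\ r\ge E_F(\sigma)-E_F(\rho)\}.
\end{align*}
The set $U$ is open, and (i) says that it does not meet $K$. Hence some
functional $f(X,r)=kr-\Tr\widetilde\Lambda X$, with
$\widetilde\Lambda\in\Bsa(\HH_0)$, satisfies $f<c$ on $U$ and $f\ge c$ on $K$.
The origin lies in $K$ and in the closure of $U$, so $c=0$. As $(0,-1)\in U$, we
have $k>0$, and we rescale $f$ so that $k=1$.

On the boundary of $U$ the inequality $f\le0$ reads
$-\Tr\widetilde\Lambda X\le C\|X\|_1$ for all $X$. Thus
$\|\widetilde\Lambda\|\le C$. The inequality $f\ge0$ on $K$, applied to pure
states $\sigma=\psi$, gives
\[
E_F(\rho)\le S(\psi_A)+\Tr\widetilde\Lambda(\rho-\psi)
\qquad\forall\psi\in\HH_0^1
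\]
(this is trivial if $S(\psi_A)=+\infty$). The mean of the right side over an
ensemble $\mu$ for $\rho$ is $\int S(\psi_A)\mu(d\psi)$, which can be made
arbitrarily close to $E_F(\rho)$. So the infimum of the right side equals
$E_F(\rho)$.

(iii)$\Rightarrow$(ii). Take
$\Lambda=\widetilde\Lambda+(E_F(\rho)-\Tr\widetilde\Lambda\rho)I_0$. Then
$D(\Lambda)\le2\|\widetilde\Lambda\|\le2C$, $\Tr\Lambda\rho=E_F(\rho)$ and
$\langle\psi|\Lambda|\psi\rangle
=E_F(\rho)-\Tr\widetilde\Lambda(\rho-\psi)\le S(\psi_A)$.

(ii)$\Rightarrow$(i). Since $D(\Lambda)\le2C$, there is a real $m$ with
$\|\Lambda-mI_0\|\le C$. By (\ref{minor}),
\[
E_F(\rho)-E_F(\sigma)\le\Tr\Lambda(\rho-\sigma)
=\Tr(\Lambda-mI_0)(\rho-\sigma)\le C\|\rho-\sigma\|_1.\qedhere
\]
\end{proof}

\section{The counterexample and its corollary}

A unit vector $|\psi\rangle=\sum_{i,j=0}^1M_{ij}|ij\rangle$ of two qubits has the
marginal $\psi_A=MM^*$, a $2\times2$ matrix with trace $1$ and determinant
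$|\det M|^2$. Hence \emph{$S(\psi_A)$ depends only on $|\det M|$}. We shall not
need the form of this dependence.

\begin{theorem}\label{cex}
Let $A$ and $B$ be qubits and $0<p<1$. Then the EoF has no supporting functional
at the state $\rho$ defined in \eqref{rho}.
\end{theorem}

\begin{proof}
Every ensemble for $\rho$ consists of unit vectors
$|\psi\rangle=a|\Phi^+\rangle+b|01\rangle$, and the means of $|a|^2$ and $|b|^2$
over the ensemble are $p$ and $q$. Such a vector has $|\det M|=|a|^2/2$. The
inequality $-\ln x\ge1-x$ gives
$S(\psi_A)\ge1-\Tr\psi_A^2=2\det\psi_A=|a|^4/2$, and therefore
$E_F(\rho)\ge p^2/2>0$.

For $0<t<1$ and a cube root of unity $z$, put
\begin{equation}\label{def}
|\psi_z\rangle=\sqrt{|a|^2+2t(1-t)|b|^2}\;|\Phi^+\rangle
+(1-t)|b|\,z\,|01\rangle+t|b|\,\bar z\,|10\rangle .
\end{equation}
This is a unit vector, since $2t(1-t)+(1-t)^2+t^2=1$. The determinant of its
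coefficient matrix is
\[
\tfrac12\bigl(|a|^2+2t(1-t)|b|^2\bigr)-t(1-t)|b|^2=\tfrac12|a|^2 ,
\]
so $\psi_z$ has the same marginal entropy as $\psi$.

Suppose that $\Lambda$ satisfies (\ref{SF}), and let $\alpha,\beta,\gamma$ be its
expectation values in $|\Phi^+\rangle$, $|01\rangle$, $|10\rangle$, respectively.
Average the inequality $S(\psi_A)\ge\langle\psi_z|\Lambda|\psi_z\rangle$ over the
three values of $z$. The cross terms carry the factors $z^{\pm1}$, $z^{\pm2}$ and
drop out, leaving
\[
S(\psi_A)\ge|a|^2\alpha+|b|^2\bigl[2t(1-t)\alpha+(1-t)^2\beta+t^2\gamma\bigr].
\]
Integrating over an ensemble for $\rho$ and taking the infimum over the
ensembles, we get
\[
p\alpha+q\beta=E_F(\rho)\ge
p\alpha+q\bigl[2t(1-t)\alpha+(1-t)^2\beta+t^2\gamma\bigr].
\]
After cancellation and division by $qt$ this becomes
$(2-t)\beta\ge2(1-t)\alpha+t\gamma$. Letting $t\to0$, we obtain
$\alpha\le\beta$. But $\beta\le0$, because $|01\rangle$ is a product vector.
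Hence $E_F(\rho)=p\alpha+q\beta\le0$, a contradiction.
\end{proof}

As in \cite{HS}, the example carries over to larger systems.

\begin{corollary}
If $2\le\dim\HH_A,\dim\HH_B\le+\infty$, then there are rank-two states of $AB$ at
which the EoF has no supporting functional.
\end{corollary}

\begin{proof}
Choose orthonormal vectors $|0\rangle,|1\rangle$ in each of the spaces $\HH_A$
and $\HH_B$, and define $\rho$ by (\ref{rho}) with $0<p<1$. All ensembles for
$\rho$ are concentrated on its support, so the proof of Theorem \ref{cex} applies
word for word.
\end{proof}

\section{On the failure of Lipschitz lower semicontinuity for convex roofs}

By Theorems \ref{crit} and \ref{cex}, the EoF satisfies no bound of the form (i)
with $\HH_0=\HH_{AB}$ at the state (\ref{rho}). The deformation (\ref{def}) also
shows this directly, with the square-root rate found in \cite{HS}, and it does so
for a whole class of convex roofs.

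Let $e$ be a finite nonnegative function on the pure states of two qubits which
depends only on the Schmidt coefficients and vanishes on product states. Its
convex roof is $E(\sigma)=\inf\sum_iw_ie(\psi_i)$, where the infimum is taken
over the finite ensembles $\{w_i,\psi_i\}$ for $\sigma$. No continuity,
monotonicity or concavity of $e$ is assumed.

\begin{proposition}\label{roof}
Let $E$ be such a convex roof, let $\rho$ be the state \eqref{rho} with $0<p<1$,
and let $\rho_s=(1-s)\rho+s\proj{10}$. Then
\begin{equation}\label{cusp}
\liminf_{s\to0^+}\frac{E(\rho)-E(\rho_s)}{\sqrt s}\ge\frac{2\sqrt q}{p}\,E(\rho).
\end{equation}
In particular, if $E(\rho)>0$, then $E$ has no supporting functional at $\rho$.
\end{proposition}

\begin{proof}
Replace each vector $\psi$ of a finite ensemble for $\rho$ by the three vectors
(\ref{def}), each with a third of its weight. This does not change the mean of
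$e$, and it produces an ensemble for the state
\[
\omega_t=\bigl(p+2t(1-t)q\bigr)\proj{\Phi^+}+(1-t)^2q\,\proj{01}+t^2q\,\proj{10}.
\]
Hence $E(\omega_t)\le E(\rho)$. Put $k=1+2t(1-t)q/p$, $N=k+qt^2$ and $s=qt^2/N$.
Then
\[
N\rho_s=k\rho+qt^2\proj{10}=\omega_t+q\bigl(k-(1-t)^2\bigr)\proj{01}.
\]
The last coefficient is positive and $E(\proj{01})=0$, so the convexity of $E$
gives $E(\rho_s)\le E(\rho)/N$. As $t\to0^+$, the parameter $s$ runs through all
sufficiently small positive values, $\sqrt s\sim t\sqrt q$ and $1-1/N\sim2tq/p$.
This proves (\ref{cusp}). The last claim follows because a supporting functional
at $\rho$ would bound $E(\rho)-E(\rho_s)$ from above by a constant multiple of
$s$.
\end{proof}

For the concurrence one has $E(\rho)=p$, and (\ref{cusp}) is an equality by
\cite[Eq.~(37)]{SZ}. Thus the factor $2\sqrt q/p$ is the best possible for this
class of convex roofs. For the EoF, (\ref{cusp}) gives the correct order
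$\sqrt s$, but not the exact coefficient, which is computed from Wootters'
formula in \cite{HS,SZ}.

\end{document}
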